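\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\Gin}{{\mathfrak G}}
\newcommand{\mN}{{\mathfrak m}}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hv}{\widehat v}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hN}{\widehat N}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\Var}{Var}

\title[The information in additional individuals]{The information in additional individuals of an exchangeable random partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

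\begin{document}

\begin{abstract}
A sample of $n$ individuals is observed through its partition into species. We determine, up to absolute constants, the most that $m$ additional individuals can reveal about the abundances, with no restriction on the number of species. The supremum, over all priors and all $[0,1]$-valued functions of the abundances, of the mean square increment of the Bayesian estimator between times $n$ and $n+m$ is of order $\min(1,m\,n^{-5/6})$. The Le Cam deficiency between the two sample sizes has the same order. The upper bound comes from a single prediction rule which, for every population, adds an artificial individual to the partition at a cost $O(n^{-5/6})$ in total variation. It follows that, uniformly in the prior, the Bayesian estimator of the Gini index moves by $o(n^{-1/2})$ in $L^2$ during $o(n^{5/6})$ observations. Conversely, for each large $n$ there is a prior, depending on $n$, under which the Bayes risks of the entropy and of the Gini index fall from order $1/n$ to any prescribed small multiple of $1/n$ within $O(n^{5/6})$ observations.
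\end{abstract}

\maketitle

\noindent{\bf AMS Classification Number:} 62B15, 62B10, 60G09, 94A17

\section{Introduction}
\label{sec1}

In the Bayesian study of diversity, the unknown abundances of the species receive a prior, and an index such as the Shannon entropy or the Gini index is estimated by its posterior mean. For the Poisson--Dirichlet prior these means are explicit, see \cite{archer} for the entropy and \cite{bissiri} for the Gini index. General priors, that is, general exchangeable random partitions, were considered by Martinez \cite{martinez}. He showed that the posterior means of an integrable function form a martingale converging to that function, and he compared them with the plug-in estimators. His finer results describe what happens in one step of the sampling. They include the boundedness of the martingale difference of the entropy, and they rest on the Poisson--Dirichlet formulae.

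This raises the question of how fast a Bayesian estimator can move when nothing is assumed on the prior. In the terms of a field survey: after $n$ individuals have been sorted into species, how many more are needed before the conclusions can change substantially? We prove that in the worst case the answer is $n^{5/6}$.

Let us state this precisely. Let $S$ be the ranked sequence of abundances and $P$ its law. Let $Z^G_n$ be the posterior mean of $G(S)$ given the partition of the first $n$ individuals. Theorem \ref{thm1} in Section \ref{sec3} asserts that, for all $n,m\ge1$ and with absolute constants,
\begin{equation}
\label{eq1}
\sup_P\ \sup_{0\le G\le 1}\ \EE\big(Z^G_{n+m}-Z^G_n\big)^2\ \asymp\ \min\Big(1,\frac{m}{n^{5/6}}\Big).
\end{equation}
It also asserts that this is the order of the Le Cam deficiency of the partition of $n$ individuals with respect to that of $n+m$ individuals, so the upper bound applies to every decision problem with bounded loss. Behind it there is a fact about partitions in which no prior appears. One prediction rule, the same for all populations, transforms the law of the partition of $n$ individuals into that of $n+1$ individuals, up to an error $O(n^{-5/6})$ in total variation. No rule achieves a smaller order.

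The information in additional independent observations was studied by Le Cam \cite{lecam} and Mammen \cite{mammen}, and more recently under the name of sample amplification \cite{agsv,aghsv}. The latter works are the closest to ours. They show that for laws on $k$ labelled points the number of observations that can be added is of order $n/\sqrt k$, and they attain it by resampling and shuffling. The bound $\sqrt k/n$ for one observation is also stated in \cite[Lemma 3.4]{feldman}. These bounds are void when the number of species is unrestricted. Moreover, a partition is not a product experiment. We know of no earlier bound for it which tends to zero uniformly over all populations.

The exponent can be read as $n^{5/6}=n/\sqrt{n^{1/3}}$. That a partition has about $n^{1/3}$ effective parameters is known, up to logarithms, for two other problems: compression \cite{ado} and competitive estimation of distributions \cite{os,hnsw}. The difficulty here is to obtain the square root of this number in total variation, although the sample may contain as many as $n$ species.

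The prediction rule is built in Section \ref{sec4}. It applies the Good--Turing formula \cite{good} to rare species, a smoothed version of the formula of Robbins \cite{robbins} to intermediate ones, and essentially the plug-in frequencies to abundant ones. The main point of the analysis is that the errors made on two species cancel at first order when their labels are exchanged, which leaves a degenerate $U$-statistic. Related effects of permutation invariance appear in \cite{gr,hn}.

The lower bound is proved in Section \ref{sec5}. We perturb about $n^{1/3}$ abundances, in the spirit of the lower bounds in \cite{ado,os}, and we apply Shannon's random coding argument, in the form found in \cite{ppv}, to the channel which forgets the labels. This gives priors under which a binary function of $S$ passes from almost unknown to almost known in $O(n^{5/6})$ observations.

In Section \ref{sec6} we return to the diversity indexes. Theorem \ref{thm2} bounds the increments of the Bayesian estimator, under any prior, by the error of the plug-in estimator. Theorem \ref{thm3} shows that, for suitable priors depending on $n$, the abrupt transition takes place for the entropy and the Gini index themselves.

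\section{Exchangeable partitions}
\label{sec2}

Let $\aS$ be the set of nonincreasing sequences $s=(s(i):i\in\NN)$ of nonnegative numbers with sum $1$. We call them populations. A prior is a law $P$ on $\aS$. Given $S\sim P$, the individuals $1,2,\dots$ choose their species independently with law $S$, and this defines an exchangeable partition of $\NN$. By Kingman's theorem \cite{kingman}, every exchangeable partition of $\NN$ without singletons has such a representation.

Let $\B_n$ be the $\sigma$-field generated by the partition of $\{1,\dots,n\}$, and let $\pi^n$ be the unordered collection of its class sizes. So $\pi^n$ belongs to the set $\mN_n$ of partitions of the integer $n$. We write $|\pi|=n$ for $\pi\in\mN_n$, and $\mu^s_n$ for the law of $\pi^n$ given $S=s$. A \emph{prediction rule} is a sequence of Markov kernels $K_n$ from $\mN_n$ to $\mN_{n+1}$, each of which adds one individual, either to an existing class or as a new class.

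For $G\in L^2(P)$, the Bayesian estimator and its risk are
$$
Z^G_n=\EE(G(S)\,|\,\B_n),\qquad r_n(G)=\EE\big(G(S)-Z^G_n\big)^2 ,
$$
with $\B_0$ trivial. Given $S$ and $\pi^n$, the partition of $\{1,\dots,n\}$ is uniform among those with these class sizes. Hence $Z_n^G$ is a function of $\pi^n$. The martingale property gives
\begin{equation}
\label{eq2}
\EE\big(Z^G_{n+m}-Z^G_n\big)^2=r_n(G)-r_{n+m}(G).
\end{equation}

We write $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$ and $\nabla\varphi(x)=\varphi(x+1)-\varphi(x)$. The letters $c,C$ denote positive absolute constants which may change from line to line. For the Efron--Stein, Hoeffding and bounded differences inequalities we refer to \cite{blm}.

We shall use twice the following bound. Let $\xi$ be a random sign taking each value with probability at least $1/4$. Let $Y$ be a discrete variable with conditional laws $f_\pm$ given $\xi=\pm1$. Then
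\begin{equation}
\label{eq3}
\EE\Var(\xi\,|\,Y)\ \ge\ \tfrac34\sum_y\min(f_+(y),f_-(y))\ \ge\ \tfrac38\,e^{-\mathrm{KL}(f_+,f_-)} .
\end{equation}
The first inequality follows from Bayes' formula, and the second one, where $\mathrm{KL}$ is the Kullback--Leibler divergence, is \cite[Lemma 2.6]{tsybakov}.

\section{Increments of the Bayesian martingale}
\label{sec3}

\subsection{The main result}
\label{sec3.1}

For $n,m\ge1$ put $\eps_{n,m}=\min(1,m\,n^{-5/6})$ and
$$
V(n,m)=\sup_P\sup_{0\le G\le1}\EE\big(Z^G_{n+m}-Z^G_n\big)^2,\qquad
\delta(n,m)=\inf_K\sup_{s\in\aS}\|\mu^s_nK-\mu^s_{n+m}\| .
$$
The infimum runs over all Markov kernels from $\mN_n$ to $\mN_{n+m}$, so $\delta(n,m)$ is the Le Cam deficiency.

\begin{theorem}
\label{thm1}
There are absolute constants $c,C>0$ such that, for all $n,m\ge1$,
$$
c\,\eps_{n,m}\ \le\ V(n,m)\ \le\ \delta(n,m)\ \le\ C\,\eps_{n,m}.
$$
\end{theorem}

We deduce it from two propositions, which are proved in Sections \ref{sec4} and \ref{sec5}.

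\begin{proposition}
\label{prop1}
There is a prediction rule $(K_n)$ such that
$\|\mu^s_nK_n-\mu^s_{n+1}\|\le Cn^{-5/6}$ for all $n\ge1$ and all $s\in\aS$.
\end{proposition}

\begin{proposition}
\label{prop2}
For every $\eta>0$ there is $A>0$ with the following property. For every large enough integer $T$ there are a finitely supported prior and a function $\xi:\aS\to\{-1,1\}$ such that
$$
r_T(\xi)\ge1-\eta\quad\hbox{and}\quad r_{T'}(\xi)\le\eta,\qquad\hbox{where } T'=T+\lceil AT^{5/6}\rceil .
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
Markov kernels contract the total variation distance. So Proposition \ref{prop1} gives
\begin{equation}
\label{eq4}
\sup_s\|\mu^s_nK_n\cdots K_{n+m-1}-\mu^s_{n+m}\|\le C\eps_{n,m},
\end{equation}
which proves the last inequality.

For the middle one, take $0\le G\le1$ and a kernel $K$. Draw $\widetilde\pi$ from $K(\pi^n,\cdot)$, and evaluate at $\widetilde\pi$ a $[0,1]$-valued version of $Z^G_{n+m}$. This is a randomized estimator based on $\pi^n$, so its risk is at least $r_n(G)$. Its risk is also at most $r_{n+m}(G)+\sup_s\|\mu^s_nK-\mu^s_{n+m}\|$. Now use (\ref{eq2}).

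We turn to the first inequality. By (\ref{eq2}), $V(n,m)$ is nondecreasing in $m$. Also $V(n,1)>0$ for each $n$, as one sees from the uniform prior on the two populations $(1)$ and $(1/2,1/2)$. So we may assume that $n$ is large and $m\le n^{5/6}$.

Apply Proposition \ref{prop2} with $\eta=1/10$ and $T=\lfloor n/4\rfloor$. Call $q$ the resulting random population and put $r_k=r_k(\xi)$. Let $t_\pm=1/4\pm(A+1)n^{-1/6}$. For $t\in[t_-,t_+]$ consider the population $(1-t,tq)$, of which $\xi=\xi(q)$ is a function. If the species of mass $1-t$ were marked, the risk for $\xi$ with $l$ individuals would be
$$
R_l(t)=\EE\, r_{\mathrm{Bin}(l,t)} .
$$
For $l\ge n$, that species forms the largest class except with probability $e^{-cn}$. So the true risk lies between $R_l(t)$ and $R_l(t)+4e^{-cn}$.

For $n\le l\le n+m$ we have $lt_-\le T-n^{5/6}/2$ and $lt_+\ge T'+n^{5/6}/2$. By Chebyshev's inequality, $R_l(t_-)-R_l(t_+)\ge1/2$. Differentiating the binomial law gives
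$R_{l-1}(t)-R_l(t)=-(t/l)R_l'(t)\ge0$. Therefore
$$
\int_{t_-}^{t_+}\big(R_n(t)-R_{n+m}(t)\big)\,dt\ \ge\ \sum_{l=n+1}^{n+m}\frac{t_-}{2l}\ \ge\ \frac m{20n}.
$$
The interval has length $2(A+1)n^{-1/6}$, so the integrand is at least $cmn^{-5/6}$ for some $t$. We conclude by (\ref{eq2}), with this $t$ and $G=(1+\xi)/2$.
\end{proof}

\subsection{Comments on the result}
\label{sec3.2}

By (\ref{eq4}), any test, estimator or confidence set based on the partition of $n+m$ individuals can be imitated with $n$ individuals. For a loss with values in $[0,1]$, the risk changes by at most $C\eps_{n,m}$ at every population. Theorem \ref{thm1} shows that the two experiments are asymptotically equivalent if and only if $m=o(n^{5/6})$.

Notice that (\ref{eq4}) concerns the law of the enlarged partition alone. We do not claim that its joint law with $\pi^n$ is close to the true one. We have made no attempt to obtain small constants.

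\section{A prediction rule for all populations}
\label{sec4}

In this section $n$ exceeds a large absolute constant. This is enough for Proposition \ref{prop1}, since for the other values of $n$ any rule will do. We first define rates at which individuals are added. We then study them on Poisson samples, and finally we normalize them.

\subsection{The rates}
\label{sec4.1}

Let $\sigma_0=\lceil n^{1/24}\rceil$. For each integer $\sigma\ge\sigma_0$ let $J_\sigma=\{(\sigma-1)^2,\dots,(\sigma+1)^2\}$. Let $\chi_\sigma$ be the function which equals $1$ at $\sigma^2$, vanishes at all the other squares, and is linear between consecutive squares. Put $\chi_0=1-\sum_{\sigma\ge\sigma_0}\chi_\sigma$. This function is nonincreasing and vanishes for $x\ge\sigma_0^2$. When $\sigma$ is given, we write
$$
[\varphi](x)=|\varphi(x)|+\sigma|\nabla\varphi(x)|,\qquad\hbox{so that}\quad[\varphi_1\varphi_2]\le[\varphi_1][\varphi_2].
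$$

We call $\sigma$ \emph{intermediate} if $\sigma_0\le\sigma\le n^{1/3}$. In this case set
$$
R=n/\sigma^3,\qquad \ell=\lceil\sigma R^{-1/100}\rceil,\qquad h=\ell/\sigma .
$$
Then $1\le R\le n$ and $R^{-1/100}\le h\le\min(1,2R^{-1/100})$. Let $u$ be the fourfold convolution of the uniform law on $\{0,\dots,\ell-1\}$, and define the smoothing kernel
$$
k=\1_{\{0\}}-(\1_{\{0\}}-u)^{*56}.
$$
It has sum $1$ and is supported in $[0,224\sigma]$. It is the convolution of $u$ with a sequence of bounded $\ell^1$ norm, so
\begin{equation}
\label{eq5}
|\nabla^jk|\le C\ell^{-1-j},\qquad 0\le j\le3 .
\end{equation}

Consider finitely many species with counts $X_i\ge0$, and let $\pi$ be the partition formed by the nonzero counts. Let $\omega(z)=\min(1,(300-|z|)_+)$. For a set $I$ of species and an intermediate $\sigma$, define
\begin{gather*}
\hr(x)=1+2\sigma\sum_{j\in I}k(x-X_j),\qquad
\hN=1+\sum_{j\in I}\omega\Big(\frac{X_j-\sigma^2}\sigma\Big),\\
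\hv(x)=\frac{\sigma\nabla\hr(x)}{\max(\hr(x),h\hN)} .
\end{gather*}
Give independent fair signs to the species. Let $\hv_{\sigma,i}$ be the function $\hv$ obtained when $I$ is the set of species whose sign is opposite to that of $i$. For $\sigma>n^{1/3}$ put $\hv_{\sigma,i}=0$. Let $\Phi_x$ be the number of species with count $x$. Individuals are added in two ways.

\smallskip

(R1) For each $x\ge0$, at rate $\chi_0(x)(x+1)\Phi_{x+1}$, an individual is added to a class of size $x$. If $x=0$, or if there is no such class, the individual forms a new class.

\smallskip

(R2) For each species $i$, an individual is added to it at rate
$$
g_i=(X_i+1)\sum_{\sigma\ge\sigma_0}\chi_\sigma(X_i)\Big(1+\frac{\hv_{\sigma,i}(X_i)}\sigma\Big).
$$

We average these rates over the signs. Species with count $0$ play no role, so the result depends only on $\pi$. Let $\A f(\pi)$ be the sum, over all moves $\pi\to\pi'$, of the rate times $f(\pi')-f(\pi)$. Let $\Gamma(\pi)$ be the total rate.

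\begin{lemma}
\label{lem1}
{\rm(i)} For $\sigma$ intermediate, any $I$ and $x\in J_\sigma$, one has $|\hv(x)|\le Ch^{-3}\le\sigma/2$ and $[\hv](x)\le Ch^{-6}$. In particular the rates are nonnegative.

{\rm(ii)} One has $|\pi|/2\le\Gamma(\pi)\le4|\pi|$. If $\pi'$ is obtained from $\pi$ by adding one individual, then $|\Gamma(\pi')-\Gamma(\pi)|\le Cn^{1/6}$.
\end{lemma}

\begin{proof}
(i) A species that contributes to $\hr$ at $x$, $x+1$ or $x+2$ contributes $1$ to $\hN$. So (\ref{eq5}) gives $\sigma^j|\nabla^j\hr(x)|\le Ch^{-1-j}\hN$ for $j=1,2$. The denominator of $\hv$ is at least $h\hN$, and its increment is at most $|\nabla\hr|$ in absolute value. Hence $|\hv|\le Ch^{-3}$ and $\sigma|\nabla\hv|\le C(h^{-4}+h^{-6})$. Finally, $h^{-3}\le n^{3/100}=o(\sigma_0)$.

(ii) The total rate is the average over the signs of $\sum_i(X_i\chi_0(X_i-1)+g_i)$. By (i) and the monotonicity of $\chi_0$, the $i$-th term lies in $[X_i/2,4X_i]$. We write this term as
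$$
\gamma(X_i)+\sum_\sigma\chi_\sigma(X_i)\frac{X_i+1}\sigma\,\hv_{\sigma,i}(X_i),
$$
where $\gamma(x)=x\chi_0(x-1)+(x+1)(1-\chi_0(x))=x+O(\sigma_0)$.

Increase one count $X_j$, possibly equal to $0$, by one. The functions $\hv_{\sigma,j}$ do not change, so by (i) the $j$-th term changes by at most $C(\sigma_0+n^{6/100})$.

The other terms are affected only through the intermediate $\sigma$ with $|X_j-\sigma^2|\le301\sigma$, whose number is bounded. Fix one of them. The quantities $\hr$, $\sigma\nabla\hr$ and $\hN$ change by at most $Ch^{-2}/\sigma$, $Ch^{-3}/\sigma$ and $1/\sigma$ respectively. So $\hv$ changes on $J_\sigma$ by at most $Ch^{-6}/(\sigma\hN)$. Suppose that $N'\ge1$ species have their count in $J_\sigma$. For each such $i\ne j$, the $i$-th term changes by at most $Ch^{-6}/\hN$, where $\hN$ is at least $1$ plus a $\mathrm{Bin}(N'-1,1/2)$ variable. The average of $1/\hN$ over the signs is thus at most $2/N'$. The sum over $i$ is at most $Ch^{-6}\le Cn^{6/100}$.
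\end{proof}

\subsection{Poisson samples}
\label{sec4.2}

Let now the counts $X_i$ be independent Poisson variables, finite in number, with means $\lambda_i>0$ such that $\sum_i\lambda_i\le n$. Put $p_i(x)=\PP(X_i=x)$. A function $f$ of the partition is regarded as a symmetric function of $X=(X_i)$. We write $D_if=f(X+e_i)-f(X)$, where $e_i$ is the $i$-th unit vector. A true new individual would join species $i$ at rate $\lambda_i$. The next result says that $\A$ imitates this.

\begin{proposition}
\label{prop3}
For every bounded function $f$ of the partition,
$$
\Big|\EE\Big(\sum_i\lambda_iD_if-\A f\Big)\Big|\le Cn^{1/6}\|f\|_\infty .
$$
\end{proposition}

The proof needs four lemmas. We assume $|f|\le1$. For a function $b$ of polynomial growth put
$$
\|b\|_i^2=\EE\big(b(X_i)^2/\lambda_i+(\nabla b(X_i))^2\big).
$$

\begin{lemma}
\label{lem2}
Let $f$ be any function of $X$ with $|f|\le1$.

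{\rm(i)} If the $b_i$ have polynomial growth, then $\big|\EE\sum_ib_i(X_i)D_if\big|^2\le\sum_i\|b_i\|_i^2$.

{\rm(ii)} If the $b_{ij}$ are bounded and $\EE\, b_{ij}(x,X_j)=0$ for all $x$, then
$$
\Big|\EE\sum_{i\ne j}b_{ij}(X_i,X_j)D_if\Big|^2\le2\sum_{i\ne j}\EE\|b_{ij}(\cdot,X_j)\|_i^2 .
$$
\end{lemma}

\begin{proof}
Let $\partial_ib(x)=xb(x-1)/\lambda_i-b(x)$. The Poisson identity $\EE X_i\varphi(X_i)=\lambda_i\EE\varphi(X_i+1)$ gives
\begin{equation}
\label{eq6}
\EE\big(b(X_i)D_if\big)=\EE\big(f\,\partial_ib(X_i)\big),\quad \EE\,\partial_ib(X_i)=0,\quad \EE(\partial_ib(X_i))^2=\|b\|_i^2 .
\end{equation}
So (i) follows from independence and the Cauchy--Schwarz inequality. For (ii), apply $\partial_i$ to the first variable of $b_{ij}$. The resulting function of $(X_i,X_j)$ has conditional mean zero given either variable. Hence the terms belonging to different unordered pairs are orthogonal, and we conclude in the same way.
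\end{proof}

We next treat the rare species. Let $\pi_x$ be the result of the move (R1) with index $x$.

\begin{lemma}
\label{lem3}
For every $x\ge0$,
$$
\Big|\EE\Big(\sum_i\lambda_i\1_{\{X_i=x\}}D_if-(x+1)\Phi_{x+1}\big(f(\pi_x)-f(\pi)\big)\Big)\Big|\le C(x+\log n).
$$
\end{lemma}

\begin{proof}
We recall a standard smoothing bound, see \cite{bx}. If $Y$ is a sum of independent Bernoulli variables and $|\varphi|\le1$, then
\begin{equation}
\label{eq7}
|\EE\nabla^2\varphi(Y)|\le C/(1+\Var Y).
\end{equation}
Indeed, such a sum has a unimodal law whose largest mass is at most $C(1+\Var Y)^{-1/2}$. So the first difference of its law obeys the same bound in $\ell^1$. One gets (\ref{eq7}) by splitting $Y$ into two independent sums, each with variance at least $\Var Y/2-1/4$.

Condition on the set $E=\{i:X_i\in\{x,x+1\}\}$ and on the counts outside $E$. Then $Y=\Phi_{x+1}$ is a sum, over $i\in E$, of independent Bernoulli variables with parameters $\theta_i=\lambda_i/(\lambda_i+x+1)$, and $f(\pi)=\varphi(Y)$ for some $\varphi$. Define $\varphi(|E|+1)$ as the value of $f(\pi_x)$ when $Y=|E|$. Then $f(\pi_x)=\varphi(Y+1)$ in all cases.

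Let $Y^i$ be the sum without its $i$-th term. Since $\lambda_i(1-\theta_i)=(x+1)\theta_i$, the conditional mean of the variable in the statement is
$$
(x+1)\sum_{i\in E}\theta_i\,\EE\big(\nabla\varphi(Y^i)-\nabla\varphi(Y^i+1)\big).
$$
By (\ref{eq7}) its absolute value is at most
$$
\frac{C(x+1)\sum_{i\in E}\theta_i}{1+\sum_{i\in E}\theta_i(1-\theta_i)}\le C\Big(x+1+\max_{i\in E}\lambda_i\Big),
$$
an empty maximum being $0$. If $\lambda_i>8(x+1+\log n)$, then $\PP(i\in E)\le e^{-\lambda_i/8}\le1/n$. Hence $\EE\max_{i\in E}\lambda_i\le8(x+1+\log n)+1$.
\end{proof}

For $\sigma\ge\sigma_0$ and an integer $a\ge1$ define
$$
t_i=\sigma p_i(\sigma^2),\qquad w_i=\exp\big(\sigma|\log(\lambda_i/\sigma^2)|\big),\qquad Q_\sigma=\sum_it_iw_i^a .
$$
Here $t_i$ measures the chance that $X_i$ falls in $J_\sigma$, and $w_i\ge1$ measures the distance from $\lambda_i$ to $\sigma^2$. Below, $\kappa$ denotes positive absolute exponents which may change from line to line. They are finite in number and \emph{do not depend on $a$}. We fix $a$ at least $20$ times as large as all of them.

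\begin{lemma}
\label{lem4}
{\rm(i)} One has $|\lambda_i-\sigma^2|\le\sigma w_i$ and $\sigma^2/\lambda_i\le w_i$.

{\rm(ii)} For integers $y$ with $|y-\sigma^2|\le300\sigma$, and $0\le j\le58$,
$$
\sigma p_i(y)\ge c\,t_iw_i^{-300},\qquad\sigma^{1+j}|\nabla^jp_i(y)|\le Ct_iw_i^{302}.
$$

{\rm(iii)} One has $\sum_{\sigma\ge\sigma_0}\sigma^2Q_\sigma\le Cn$.
\end{lemma}

\begin{proof}
Part (i) follows from $\sigma(e^z-1)\le e^{\sigma z}$ and $e^z\le e^{\sigma z}$ for $z\ge0$.

Extend $p_i(z)=e^{-\lambda_i}\lambda_i^z/z!$ to an entire function. Fix $A$ and consider the disc $|z-\sigma^2|\le A\sigma$. There, the logarithmic derivative of $z!$ is $\log\sigma^2+O(1/\sigma)$. Hence
\begin{equation}
\label{eq8}
p_i(z)=p_i(\sigma^2)\,(\lambda_i/\sigma^2)^{z-\sigma^2}e^{O(1)},
\end{equation}
where $O(1)$ depends only on $A$. Taking $A=300$ gives the lower bound in (ii). Taking $A=302$ and using Cauchy's estimates gives the upper bound, because $\nabla^jp_i(y)$ is an average of the $j$-th derivative over $[y,y+j]$.

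For (iii) take $A=a+1$. Consider the integers $y=\sigma^2\pm(a\sigma+l)$, $1\le l\le\sigma$, with the sign $+$ if $\lambda_i\ge\sigma^2$ and the sign $-$ otherwise. By (\ref{eq8}) each of them satisfies $p_i(y)\ge c\,p_i(\sigma^2)w_i^a$. So
$$
t_iw_i^a\le C\,\PP\big(|X_i-\sigma^2|\le(a+1)\sigma\big).
$$
This event forces $\sigma^2\le2X_i$ and $|\sigma-\sqrt{X_i}|\le a+1$. Thus $\sum_\sigma\sigma^2Q_\sigma\le C\sum_i\EE X_i\le Cn$.
\end{proof}

Parts (i) and (ii) imply that, for every function $\varphi$,
\begin{equation}
\label{eq9}
\|\chi_\sigma\varphi\|_i^2\le C\,t_iw_i^\kappa\,\sigma^{-3}\sum_{x\in J_\sigma}[\varphi](x)^2 .
\end{equation}
The function $\chi_\sigma\varphi$ and its increment vanish outside $J_\sigma$, and each integer lies in at most three of the sets $J_\sigma$. So we also have
\begin{equation}
\label{eq10}
\Big\|\sum_\sigma\chi_\sigma\varphi_\sigma\Big\|_i^2\le3\sum_\sigma\|\chi_\sigma\varphi_\sigma\|_i^2 .
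\end{equation}

Let $\sigma$ be intermediate, and set
$$
\rho(x)=1+\sigma\sum_ip_i(x),\quad v=\frac{\sigma\nabla\rho}\rho,\quad
\nu=1+\sum_it_i,\quad M=\Big(\frac{1+Q_\sigma}\nu\Big)^{1/a}\ge1 .
$$
Apply Jensen's inequality to the variable which takes the value $w_i$ with probability $t_i/\nu$, and the value $1$ with probability $1/\nu$. This gives
\begin{equation}
\label{eq11}
1+\sum_it_iw_i^\kappa\le\nu M^\kappa,\qquad1+\sum_it_iw_i^{-\kappa}\ge\nu M^{-\kappa}.
\end{equation}
By Lemma \ref{lem4}(ii), there is then $B=CM^\kappa\ge1$ such that, for $|y-\sigma^2|\le300\sigma$ and $0\le j\le58$,
\begin{equation}
\label{eq12}
\rho(y)\ge\frac\nu B,\quad\sigma^j|\nabla^j\rho(y)|\le B\nu,\quad1+\sum_i\PP(|X_i-\sigma^2|\le300\sigma)\le B\nu .
\end{equation}

\begin{lemma}
\label{lem5}
Let $\sigma$ be intermediate. Let $I$ contain each species with probability $1/2$, independently of the other species and of $X$. Then, for $x\in J_\sigma$,
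$$
\EE\,[\hv-v](x)^2\le CM^\kappa\big(h^{-18}/\nu+h^{100}\big).
$$
\end{lemma}

\begin{proof}
Put
$$
\Delta=\frac1\nu\Big(|\hN-\EE\hN|+\sum_{j=0}^2\sigma^j|\nabla^j(\hr-\rho)(x)|\Big).
$$
We have $\rho-\EE\hr=(\1_{\{0\}}-u)^{*56}*\rho$. For any $\varphi$, the value of $(\1_{\{0\}}-u)*\varphi$ at $y$ is bounded by $4\ell\max_{[y-4\ell,y]}|\nabla\varphi|$. Iterating and using (\ref{eq12}), the bias of $\sigma^j\nabla^j\hr(x)$ is at most $Ch^{56}B\nu$ for $j\le2$. These three variables and $\hN$ are sums of independent terms. By (\ref{eq5}) and (\ref{eq12}) their variances are at most $Ch^{-6}B\nu$. So
\begin{equation}
\label{eq13}
\EE\Delta^2\le CB^2\big(h^{-6}/\nu+h^{112}\big).
\end{equation}

Suppose first that $\Delta\le1/(2B)$ and $h\le1/(4B^2)$. For $y\in\{x,x+1\}$ we then have
$$
\hr(y)\ge\nu/(2B)\ge2hB\nu\ge h\hN .
$$
So $\hv=\sigma\nabla\hr/\hr$ at both points. The identity
$$
\sigma\nabla v(x)=\frac{\sigma^2\nabla^2\rho(x)}{\rho(x+1)}-\frac{(\sigma\nabla\rho(x))^2}{\rho(x)\rho(x+1)}
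$$
therefore also holds for $\hv$ and $\hr$. With (\ref{eq12}) we obtain $[\hv-v](x)\le CB^5\Delta$.

In all cases, Lemma \ref{lem1}(i) and (\ref{eq12}) give $[\hv-v](x)\le Ch^{-6}B^4$. When one of the two conditions above fails, $1\le(2B\Delta)^2+(4B^2h)^{112}$. Hence we always have
$$
[\hv-v](x)^2\le CB^\kappa h^{-12}(\Delta^2+h^{112}),
$$
and (\ref{eq13}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}]
Insert $1=\chi_0(X_i)+\sum_\sigma\chi_\sigma(X_i)$ in $\sum_i\lambda_iD_if$. By Lemma \ref{lem3}, the part with $\chi_0$ and the moves (R1) contribute together at most
$$
C\sum_{x<\sigma_0^2}(x+\log n)\le Cn^{1/6}.
$$
What remains, with the signs included in the expectation, is
$$
\EE\sum_i\sum_{\sigma\ge\sigma_0}\chi_\sigma(X_i)\Big(\lambda_i-(X_i+1)\Big(1+\frac{\hv_{\sigma,i}(X_i)}\sigma\Big)\Big)D_if .
$$
For $\sigma$ intermediate, the relation $(x+1)p_j(x+1)=\lambda_jp_j(x)$ gives
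\begin{multline*}
\lambda_i-(x+1)\Big(1+\frac{\hv_{\sigma,i}(x)}\sigma\Big)\\
=\sum_{j\ne i}\frac{(\lambda_i-\lambda_j)\sigma p_j(x)}{\rho(x)}+\frac{\lambda_i-x-1}{\rho(x)}+\frac{x+1}\sigma\,(v-\hv_{\sigma,i})(x).
\end{multline*}
Let $T_1,T_2,T_3$ be the total contributions of these three terms. For $\sigma>n^{1/3}$ the left side is $\lambda_i-x-1$, and we include it in $T_2$. On $J_\sigma$, Lemma \ref{lem4} and (\ref{eq12}) give
\begin{equation}
\label{eq14}
[\lambda_i-x-1]\le C\sigma w_i,\qquad[\sigma p_j]\le Ct_jw_j^\kappa,\qquad[1/\rho]\le CM^\kappa/\nu .
\end{equation}

\smallskip

\emph{The term $T_1$.} Put $\alpha^\sigma_{ij}(x)=\chi_\sigma(x)(\lambda_i-\lambda_j)\sigma p_j(x)/\rho(x)$, and let $U_\sigma$ be the uniform law on $J_\sigma$. Let $f_{ij}(x,y)=\EE(f\,|\,X_i=x,X_j=y)$. Since $f$ is symmetric, $f_{ij}(x,y)=f_{ji}(x,y)$. On the other hand, $p_i(x)\alpha^\sigma_{ij}(x)$ changes sign when $i$ and $j$ are exchanged. Therefore
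\begin{multline*}
\EE\sum_{i\ne j}\alpha^\sigma_{ij}(X_i)\frac{U_\sigma(X_j)}{p_j(X_j)}D_if\\
=\sum_{x,y}U_\sigma(y)\sum_{i\ne j}p_i(x)\alpha^\sigma_{ij}(x)\big(f_{ij}(x+1,y)-f_{ij}(x,y)\big)=0 .
\end{multline*}
So $T_1=\EE\sum_{i\ne j}b_{ij}(X_i,X_j)D_if$, with
$$
b_{ij}(x,y)=\sum_{\sigma\le n^{1/3}}\alpha^\sigma_{ij}(x)\Big(1-\frac{U_\sigma(y)}{p_j(y)}\Big).
$$
These functions are centred in $y$, so Lemma \ref{lem2}(ii) applies. From $|\lambda_i-\lambda_j|\le2\sigma w_iw_j$, (\ref{eq9}) and (\ref{eq14}) we get
$$
\|\alpha^\sigma_{ij}\|_i^2\le C\,t_it_j^2(w_iw_jM)^\kappa/\nu^2 .
$$
From Lemma \ref{lem4}(ii) we get
$$
\EE\Big(1-\frac{U_\sigma(X_j)}{p_j(X_j)}\Big)^2\le\sum_y\frac{U_\sigma(y)^2}{p_j(y)}\le\frac{Cw_j^\kappa}{t_j}.
$$
Multiply these two bounds and sum over $i,j$ by means of (\ref{eq11}). With (\ref{eq10}) this yields
$$
T_1^2\le C\sum_{\sigma\le n^{1/3}}M^\kappa .
$$

\smallskip

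\emph{The term $T_2$.} Lemma \ref{lem2}(i), together with (\ref{eq9})--(\ref{eq11}) and (\ref{eq14}), gives
$$
T_2^2\le C\sum_{\sigma\le n^{1/3}}M^\kappa/\nu+C\sum_{\sigma>n^{1/3}}Q_\sigma .
$$

\smallskip

\emph{The term $T_3$.} Consider the species with one given sign. Condition on all the signs, and on the counts of the set $I$ of species with the other sign. The functions $\hv_{\sigma,i}$ are then fixed and equal to $\hv$, so Lemma \ref{lem2}(i) applies. We extend the resulting sum of squared norms to all $i$ and take expectations. By (\ref{eq9})--(\ref{eq11}) and Lemma \ref{lem5}, and after adding the two signs,
$$
T_3^2\le C\sum_{\sigma\le n^{1/3}}M^\kappa\big(h^{-18}+\nu h^{100}\big).
$$

\smallskip

\emph{Summation.} Since $a\ge20\kappa$, we have $M^\kappa\le(1+Q_\sigma)^{1/20}$ and $\nu M^\kappa\le1+Q_\sigma$. Also $h^{-18}\le R^{18/100}$ and $h^{100}\le C/R$. Young's inequality gives
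$$
M^\kappa h^{-18}\le\Big(\frac{1+Q_\sigma}R\Big)^{1/20}R^{23/100}\le\frac{1+Q_\sigma}R+R^{1/4}.
$$
Recalling that $R=n/\sigma^3\ge1$, we obtain
$$
T_1^2+T_2^2+T_3^2\le C\sum_{\sigma\le n^{1/3}}\Big(\frac{n^{1/4}}{\sigma^{3/4}}+\frac{\sigma^3Q_\sigma}n\Big)+C\sum_{\sigma>n^{1/3}}Q_\sigma .
$$
The right side is at most $Cn^{1/3}+Cn^{-2/3}\sum_\sigma\sigma^2Q_\sigma$, which is at most $Cn^{1/3}$ by Lemma \ref{lem4}(iii).
\end{proof}

\subsection{Samples of fixed size}
\label{sec4.3}

Conditioning directly on the sample size in Proposition \ref{prop3} would cost a factor $\sqrt n$. We avoid this loss by splitting the species once more.

\begin{proof}[Proof of Proposition \ref{prop1}]
Colour the species red or blue by independent fair coins. Apply the rates of Section \ref{sec4.1} separately within each colour, and average over the colourings. Let $L(\pi,\pi')$ be the resulting rates, $\overline\A$ the associated operator and $\overline\Gamma(\pi)=\sum_{\pi'}L(\pi,\pi')$. The bounds of Lemma \ref{lem1}(ii) also hold for $\overline\Gamma$. We define
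$$
K_{n-1}(\pi,\pi')=L(\pi,\pi')/\overline\Gamma(\pi),\qquad\pi\in\mN_{n-1}.
$$

The laws $\mu^s_n$ are continuous in $s$ for the $\ell^1$ norm, so we may assume that $s$ has finite support. Take $\lambda_i=ns(i)$ on this support. Then $N=\sum_iX_i$ is Poisson with mean $n$, and given $N=l$ the partition has law $\mu^s_l$. Moreover $\PP(N=n-1)=\PP(N=n)\asymp n^{-1/2}$.

Let $F:\mN_n\to[-1,1]$, and let $f$ be its extension by zero to all partitions. We have $\EE\sum_i\lambda_iD_if=\EE((N-n)f)=0$. So
\begin{equation}
\label{eq15}
\EE\Big(\sum_i\lambda_iD_if-\overline\A f\Big)=\PP(N=n)\big(\mu^s_n(\overline\Gamma F)-\mu^s_{n-1}(LF)\big).
\end{equation}
We claim that the left side is $O(n^{-1/3})$.

Call a species dominant if $\lambda_i>n^{5/6}$. There are at most $n^{1/6}$ of them. Outside an event of probability $O(n^{-10})$, all of them have counts larger than $2n^{2/3}$. In that case each receives the rate $X_i+1$ and has no influence on the other rates. The total rate is at most $4N$, so we may use this description on the whole probability space, with an error $O(n^{-1})$. The left side of (\ref{eq15}) then splits into three parts.

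The part due to the dominant species is, by (\ref{eq6}),
$$
\sum_{i\ \rm dominant}\EE\big((\lambda_i-X_i-1)D_if\big)=\sum_{i\ \rm dominant}\EE\Big(f\cdot\Big(1-\frac{(X_i-\lambda_i)^2}{\lambda_i}\Big)\Big).
$$
Given $N=n$, the count $X_i$ is binomial with mean $\lambda_i$. So this part is at most $2n^{1/6}\PP(N=n)$ in absolute value.

For the part due to the red non-dominant species, condition on the colours, and let $\Sigma$ be the sum of the means of these species. Average $f$ over the counts of all the other species. We get a function $\overline f$ of the partition formed by the red non-dominant species. Proposition \ref{prop3} bounds this part by $Cn^{1/6}\|\overline f\|_\infty$. Since $f$ vanishes unless $N=n$, the norm $\|\overline f\|_\infty$ is at most the largest mass of the Poisson law with mean $n-\Sigma$. This is $O(n^{-1/2})$ when $\Sigma\le3n/4$. The squares of the non-dominant means add up to at most $n^{11/6}$, so Hoeffding's inequality gives $\PP(\Sigma>3n/4)\le\exp(-n^{1/6}/8)$. The blue part is identical, and the claim follows.

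We have shown that $|\mu^s_n(\overline\Gamma F)-\mu^s_{n-1}(LF)|\le Cn^{1/6}\|F\|_\infty$ for every $F$. Apply this to $F/\overline\Gamma$, with $|F|\le1$. Since $\overline\Gamma\ge n/2$ on $\mN_n$,
$$
\big|\mu^s_n(F)-\mu^s_{n-1}\big(L(F/\overline\Gamma)\big)\big|\le Cn^{-5/6}.
$$
Finally, Lemma \ref{lem1}(ii) gives, for $\pi\in\mN_{n-1}$,
$$
\big|L(F/\overline\Gamma)(\pi)-K_{n-1}F(\pi)\big|\le\sum_{\pi'}K_{n-1}(\pi,\pi')\frac{|\overline\Gamma(\pi)-\overline\Gamma(\pi')|}{\overline\Gamma(\pi')}\le Cn^{-5/6}.
$$
Thus $\|\mu^s_{n-1}K_{n-1}-\mu^s_n\|\le Cn^{-5/6}$.
\end{proof}

\section{Priors with an abrupt transition}
\label{sec5}

\subsection{A family of populations}
\label{sec5.1}

The notation of Section \ref{sec4} is no longer in force. Let $W\ge4$ be an absolute constant, to be chosen in Lemma \ref{lem7}, and let $T$ be a large integer. Put $d=\lfloor(T/(27W^2))^{1/3}\rfloor$, and let $\sigma>0$ solve
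$$
2d\sigma^2+Wd(2d+1)\sigma=T .
$$
Then $\sigma\ge3Wd$, and both $d$ and $\sigma$ are of order $T^{1/3}$. For a word $b\in\{-1,1\}^d$ and $1\le j\le d$, define
$$
\lambda_{2j-1}(b)=\sigma^2+\big((2j-1)W+b_j\big)\sigma,\qquad\lambda_{2j}(b)=\sigma^2+(2jW-b_j)\sigma .
$$
These $2d$ numbers lie in $[\sigma^2,2\sigma^2]$, are at least $(W-2)\sigma$ apart, and add up to $T$. Let $q^b\in\aS$ be the population with masses $\lambda_i(b)/T$. Different words give different populations.

Let $b$ be uniform, let $\tau$ be an independent uniform permutation of $\{1,\dots,2d\}$, and put $\Lambda_i=\lambda_{\tau(i)}(b)$. Fix $u\in[1,2]$. Given $(b,\tau)$, let the $X_i$ be independent Poisson variables with means $u\lambda_i(b)$, and put $Y_i=X_{\tau(i)}$. The vector $Y$ lists the counts in random order. So observing $Y$ is equivalent, for inference on $b$, to observing the partition of a sample from $q^b$ whose size is Poisson with mean $uT$. Define the information density and the mutual information by
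$$
\iota_u(b,y)=\log\frac{\PP(Y=y\,|\,b)}{\PP(Y=y)},\qquad I(u)=\EE\,\iota_u(b,Y).
$$
We shall use the function $\Psi(x,y)=x\log(x/y)-x+y$, which satisfies
\begin{equation}
\label{eq16}
\frac{(x-y)^2}{2\max(x,y)}\le\Psi(x,y)\le\frac{(x-y)^2}y,\qquad x\ge0,\ y>0 .
\end{equation}

\begin{lemma}
\label{lem6}
For $u\in[1,2]$ one has $\Var\iota_u(b,Y)\le Cd$.
\end{lemma}

\begin{proof}
For a word $\beta$ and a permutation $\varrho$, put $\mathcal E(X,\beta,\varrho)=\sum_i\Psi(X_i,u\lambda_{\varrho(i)}(\beta))$. Then $\iota_u(b,Y)=F_1-F_2+d\log2$, where
$$
F_1=\log\sum_\varrho e^{-\mathcal E(X,b,\varrho)},\qquad F_2=\log\sum_{\beta,\varrho}e^{-\mathcal E(X,\beta,\varrho)} .
$$
Let $F$ be one of these two variables. Let $\langle\cdot\rangle$ be the average for the probability proportional to its summands, and put $\widetilde\lambda_i=\lambda_{\varrho(i)}(\beta)$, with $\beta=b$ in the case of $F_1$. We have
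\begin{equation}
\label{eq17}
\EE\Big\langle\sum_i(X_i-u\widetilde\lambda_i)^4\Big\rangle=\EE\sum_i(Y_i-u\Lambda_i)^4\le Cd\sigma^4 .
\end{equation}
Indeed, the average on the left is symmetric in $X$, so $X$ may be replaced by $Y$. After this replacement, $\langle\cdot\rangle$ is the conditional law of $(b,\tau)$ given $(b,Y)$ in the first case, and given $Y$ in the second.

The triples $(b_j,X_{2j-1},X_{2j})$ are independent. Replace the $j$-th one by an independent copy, and mark the new quantities with a superscript $j$. Jensen's inequality gives $F-F^j\le\langle\mathcal E^j-\mathcal E\rangle$. The only terms of $\mathcal E$ that can change have their index in
$$
E_j=\{2j-1,2j\}\cup\varrho^{-1}\{2j-1,2j\}.
$$
The old terms are nonnegative. By (\ref{eq16}), each new term is at most
$$
3\sigma^{-2}\big((X^j_i-X_i)^2+(X_i-u\widetilde\lambda_i)^2+16\sigma^2\big).
$$
Since $|E_j|\le4$ and $\EE\sum_i(X^j_i-X_i)^4\le C\sigma^4$, it follows that
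$$
\EE(F-F^j)_+^2\le C+C\sigma^{-4}\,\EE\Big\langle\sum_{i\in E_j}(X_i-u\widetilde\lambda_i)^4\Big\rangle .
$$
Each $i$ belongs to at most two of the sets $E_j$. So the Efron--Stein inequality and (\ref{eq17}) give $\Var F\le\sum_j\EE(F-F^j)_+^2\le Cd$.
\end{proof}

\begin{lemma}
\label{lem7}
If $W$ is a large enough absolute constant, then $I'(u)\ge cd$ on $[1,2]$.
\end{lemma}

\begin{proof}
We use a form of the relation between information and estimation in Poisson channels \cite{gsv}. Given $(b,\tau)$, let $\zeta_1,\zeta_2,\dots$ be independent with law $(\Lambda_i/T)$. Write $\zeta^k=(\zeta_1,\dots,\zeta_k)$, and let $I_k$ be the mutual information $\mathrm I(b;\zeta^k)$. If $N$ is Poisson with mean $uT$, then $I(u)=\EE I_N$, so $I'(u)=T\,\EE(I_{N+1}-I_N)$. By the chain rule,
$$
I_{k+1}-I_k=\mathrm I(b,\tau;\zeta_{k+1}\,|\,\zeta^k)-\mathrm I(\tau;\zeta_{k+1}\,|\,b,\zeta^k).
$$
Writing both terms as mean divergences from the predictive laws, and using (\ref{eq16}), we get
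\begin{align*}
I'(u)&=\sum_i\EE\Psi\big(\Lambda_i,\EE(\Lambda_i|Y)\big)-\sum_i\EE\Psi\big(\Lambda_i,\EE(\Lambda_i|b,Y)\big)\\
&\ge\frac1{4\sigma^2}\sum_i\EE\Var(\Lambda_i\,|\,Y)-\frac1{\sigma^2}\sum_i\EE\Var(\Lambda_i\,|\,b,Y).
\end{align*}

The first term can only decrease if $\tau$ is revealed, and it then becomes
$\frac12\sum_j\EE\Var(b_j\,|\,X_{2j-1},X_{2j})$. By (\ref{eq16}), the divergence between the two conditional laws of $(X_{2j-1},X_{2j})$ is at most $16$. So (\ref{eq3}) shows that the first term is at least $c_0d$, with $c_0$ independent of $W$.

For the second term, estimate $\Lambda_i$ by the number $\lambda_l(b)$ nearest to $Y_i/u$. Put $z=|Y_i/u-\Lambda_i|$. The error is at most $2z$, and it vanishes if $z<(W-2)\sigma/2$. Hence
$$
\EE\Var(\Lambda_i\,|\,b,Y)\le\frac{16\,\EE z^4}{(W-2)^2\sigma^2}\le\frac{C_0\sigma^2}{W^2},
$$
with $C_0$ independent of $W$. It suffices to take $W^2\ge4C_0/c_0$.
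\end{proof}

\subsection{Choice of the prior}
\label{sec5.2}

\begin{proof}[Proof of Proposition \ref{prop2}]
Let $0<\eta<1/10$. By Lemma \ref{lem6} we can choose $\gamma=C\sqrt{d/\eta}$ such that
$$
\PP\big(|\iota_u(b,Y)-I(u)|>\gamma\big)\le\eta,\qquad u\in[1,2].
$$
Put $u'=T'/T$. Since $d\asymp T^{1/3}$, Lemma \ref{lem7} allows us to choose $A$, depending only on $\eta$, such that $I(u')\ge I(1)+4\gamma$ for large $T$. We may also assume $2e^{-\gamma}\le\eta$.

Draw $M=\lceil e^{I(1)+2\gamma}\rceil$ independent uniform words $b^1,\dots,b^M$. Suppose that $Y$ is generated from $b^l$, with $l$ uniform. The best probability of guessing $l$ from $Y$ is
$$
\mathsf p(u)=\frac1M\sum_y\max_l\PP(Y=y\,|\,b=b^l).
$$

At $u=1$, bound the maximum by $e^{I(1)+\gamma}\PP(Y=y)$ plus the sum of those terms for which $\iota_1(b^l,y)>I(1)+\gamma$. Averaging over the words gives $\EE\,\mathsf p(1)\le e^{-\gamma}+\eta\le2\eta$.

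At $u=u'$, guess an index $l$ with $\iota_{u'}(b^l,Y)\ge I(1)+3\gamma$. The true index fails this test with probability at most $\eta$. Any other word is independent of $Y$, so by Markov's inequality it passes with probability at most $e^{-I(1)-3\gamma}$. Hence $\EE(1-\mathsf p(u'))\le\eta+2e^{-\gamma}\le2\eta$.

Fix words for which $\mathsf p(1)+1-\mathsf p(u')\le4\eta$. The number of distinct words among them is at least $M\mathsf p(u')\ge M/2$. So deleting the repetitions multiplies $\mathsf p$ by a factor in $[1,2]$. After this deletion, $\mathsf p(1)\le8\eta$ and $\mathsf p(u')\ge1-4\eta$. Our prior is the uniform law on the corresponding populations $q^b$, and from now on $b$ is uniform on the remaining words.

Assign independent fair signs $\xi(\beta)$ to these words. At $u=1$, the average over the signs of $\EE\big(\EE(\xi(b)|Y)^2\big)$ equals
$$
\EE\sum_\beta\PP(b=\beta\,|\,Y)^2\le\mathsf p(1)\le8\eta .
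$$
So for some choice of the signs, the Bayes risk for $\xi$ at $u=1$ is at least $1-8\eta$. At $u=u'$ it is at most $4(1-\mathsf p(u'))\le16\eta$.

These two risks are the means of $r_N(\xi)$, for $N$ Poisson with mean $T$ and $T'$ respectively. The sequence $r_k(\xi)$ is nonincreasing and lies in $[0,1]$. A Poisson variable with a large mean falls on each side of it with probability at least $1/3$. Therefore $r_T(\xi)\ge1-24\eta$ and $r_{T'}(\xi)\le48\eta$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Bayesian and plug-in estimators of the diversity indexes}
\label{sec6}

The Shannon entropy and the Gini index are
$$
\mH(s)=-\sum_is(i)\log s(i),\qquad\Gin(s)=1-\sum_is(i)^2 .
$$
The plug-in estimator of a function $G$ is $G(\pi^n/n)$. When $G$ can be estimated accurately, the increments of $Z^G_n$ should be measured on the scale of the estimation error. We show that the window $n^{5/6}$ persists on that scale.

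\subsection{A bound valid for every prior}
\label{sec6.1}

\begin{theorem}
\label{thm2}
There is an absolute constant $C$ such that the following holds for every prior $P$ and all $n,m\ge1$.

{\rm(i)} Let $G\in L^2(P)$ and $2<p<\infty$. Let $\hG$ be any function of $\pi^n$, for instance the plug-in estimator. Then
$$
\|Z^G_{n+m}-Z^G_n\|_2\le C\,\eps_{n,m}^{1/2-1/p}\,\|\hG-G(S)\|_p .
$$

{\rm(ii)} For the Gini index,
$$
n\,\EE\big(Z^\Gin_{n+m}-Z^\Gin_n\big)^2\le C\,\eps_{n,m}\log(e/\eps_{n,m}).
$$
\end{theorem}

\begin{proof}
Write $\eps=\eps_{n,m}$ and $Y=|\hG-G(S)|$, and fix $t\ge0$. Enlarge $\pi^n$ by $m$ steps of the rule of Proposition \ref{prop1}. Let $\widetilde Z$ be the value of $Z^G_{n+m}$ at the enlarged partition, taken to be $0$ at partitions of probability zero. Let $\overline Z$ be the point of $[\hG-t,\hG+t]$ nearest to $\widetilde Z$.

If $Y\le t$, then $|\overline Z-G(S)|\le\min(|\widetilde Z-G(S)|,2t)$. Otherwise $|\overline Z-G(S)|\le2Y$. Since $\overline Z$ is a randomized estimator based on $\pi^n$, (\ref{eq4}) gives
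\begin{equation}
\label{eq18}
r_n(G)\le r_{n+m}(G)+Ct^2\eps+4\,\EE\big(Y^2\1_{\{Y>t\}}\big).
\end{equation}
Part (i) follows from (\ref{eq2}) with $t=\eps^{-1/p}\|Y\|_p$.

For (ii) take $\hG=\Gin(\pi^n/n)$. Given $S$, its bias is at most $1/n$, and changing the species of one individual changes it by at most $2/n$. The bounded differences inequality gives $\PP(Y>t)\le Ce^{-cnt^2}$. So the last term of (\ref{eq18}) is at most $Cn^{-1}e^{-cnt^2/2}$. Now take $t^2=2\log(e/\eps)/(cn)$.
\end{proof}

In particular, the martingale difference of the Gini index has mean square $O(n^{-11/6}\log n)$, uniformly over all priors.

\begin{remark}
If $\mH\in L^p(P)$, the plug-in error $\|\mH(\pi^n/n)-\mH(S)\|_p$ appearing in (i) tends to zero. This convergence was left open in \cite[Section 5.1]{martinez}. To see it, note that $\EE(\mH(\pi^n/n)\,|\,S)$ lies in $[0,\mH(S)]$ and converges to $\mH(S)$, see \cite{antos}. So it converges in $L^p$ by dominated convergence. One individual changes the plug-in entropy by $O(n^{-1}\log n)$. By the bounded differences inequality, the deviation from the conditional mean is then $O(n^{-1/2}\log n)$ in $L^p$, uniformly in $S$.
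\end{remark}

\subsection{Abrupt transition for the entropy and the Gini index}
\label{sec6.2}

The plug-in estimator shows that $r_n(\Gin)\le C/n$ for every prior. By Theorem \ref{thm2}(ii), a risk of this order cannot lose a fixed fraction of its value in $o(n^{5/6})$ observations. Our last result shows that it can lose almost all of it in $O(n^{5/6})$ observations.

\begin{theorem}
\label{thm3}
There is an absolute constant $c>0$ with the following property. For every $\eta>0$ there is $A'>0$ such that, for each large enough $n$, some finitely supported prior satisfies
$$
r_n(G)\ge\frac cn\qquad\hbox{and}\qquad r_{n+m}(G)\le\frac\eta n\quad\hbox{for all }m\ge A'n^{5/6},
$$
both for $G=\mH$ and for $G=\Gin$.
\end{theorem}

\begin{proof}
We may assume $\eta\le1/16$. Take the random population $q^b$ and the sign $\xi$ constructed in the proof of Proposition \ref{prop2}, for this $\eta$ and for $T=\lceil n/4+n^{5/6}\rceil$. Let
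$$
S=\Big(\frac12+\frac\xi{\sqrt n},\ \frac14-\frac\xi{\sqrt n},\ \frac14\,q^b\Big).
$$

Changing one letter of $b$ moves two masses of $q^b/4$ in opposite directions, by the same amount $O(n^{-2/3})$. These masses are of order $n^{-1/3}$ and differ by $O(n^{-2/3})$. In that range, the second derivatives of $x\log x$ and $x^2$ are $O(n^{1/3})$. So the contribution of $q^b/4$ to either index changes by $O(1/n)$. There are $d=O(n^{1/3})$ letters. Expanding the contribution of the two large masses, we get, uniformly in $b$,
$$
G(S)=g_n-c_G\,\frac\xi{\sqrt n}+O(n^{-2/3}),\qquad c_\mH=\log2,\quad c_\Gin=\frac12,
$$
where $g_n$ is not random. Hence, for all $l$, the risks under the law of $S$ satisfy
\begin{equation}
\label{eq19}
\sqrt{n\,r_l(G)}=c_G\sqrt{r_l(\xi)}+O(n^{-1/6}).
\end{equation}

Consider a sample of size $n$, and mark the two large species. This can only reduce the risk. The number $N$ of individuals in the other species is $\mathrm{Bin}(n,1/4)$ and independent of $b$, so $N\le T$ with probability tending to $1$. Fix such a value of $N$. By Proposition \ref{prop2}, the posterior mean of $\xi$ given the partition of these $N$ individuals has second moment at most $\eta$. So it lies in $[-1/2,1/2]$ with probability at least $3/4$.

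The only remaining datum is the count of the first species. Given $\xi$ and $N$, it is independent of that partition, and it is binomial with parameters $n-N$ and $2/3+4\xi/(3\sqrt n)$. The divergence between these two binomial laws is bounded by an absolute constant. So (\ref{eq3}) gives $r_n(\xi)\ge c$.

Now take $A'=4A+8$ and $m=\lceil A'n^{5/6}\rceil$. In a sample of size $n+m$, with probability tending to $1$, the two large species form the two largest classes and at least $T'$ individuals belong to the other species. Discarding the two largest classes and using Proposition \ref{prop2}, we get $r_{n+m}(\xi)\le\eta+o(1)$. Since $1/2\le c_G<1$ and the risk is nonincreasing in the sample size, the theorem follows from (\ref{eq19}).
\end{proof}

\end{document}
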